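# Block-Median Histogram Estimation of Mutual Information: Strong Consistency for Absolutely Regular Processes with No Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mutual information (MI) estimation with data-dependent partitions is studied for dependent samples. The usual histogram estimate is a sample mean of empirical log-likelihood ratios. Replacing this mean by a median of block means gives a strongly consistent estimate for every stationary absolutely regular process, whatever its marginal distribution and mixing rate. The requirements are that the cells shrink, that their unions have Vapnik–Chervonenkis dimension $o(n)$, and that the block length diverges slowly. The order $o(n)$ cannot be replaced by $O(n)$, and no estimate is consistent for all stationary ergodic processes. For statistically equivalent blocks and median trees, on data without ties, every cell size $k_n\to\infty$ with $k_n=o(n)$ becomes admissible.

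## I. INTRODUCTION

Let $Z=(X,Y)$ be a random vector in $\mathbb R^p\times\mathbb R^q=\mathbb R^d$ with distribution $P$, and let $Q$ be the product of its two marginals. The mutual information of $X$ and $Y$ is the Kullback–Leibler divergence
$$I=D(P\|Q)\in[0,\infty].$$
In signal processing, this quantity often has to be estimated from one trajectory of a process whose distribution and memory are both unknown.

Darbellay and Vajda [1] proposed histogram estimates on partitions adapted to the data. Silva and Narayanan [2, Theorem 2], [3] proved a general strong consistency theorem for estimates of this type. It assumes independent and identically distributed (i.i.d.) samples with a density, and shrinking cells of product form. For some $\tau\in(0,1)$, it also requires that:

- the cell count, the logarithm of the growth function and the log-shatter coefficients of the projected cells are $o(n^\tau)$;
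- each cell holds at least of order $n^{(1+\tau)/2}$ points.

Later results on pruned trees [4], [5] retain independence and polynomially many points per cell. In contrast, for density estimation from i.i.d. data, Lugosi and Nobel [6] need only shrinking cells, with cell count and log-growth function $o(n)$.

For absolutely regular processes, uniform laws over a fixed class [7] and $L_1$ bounds for fixed-grid histograms [8] are available. These do not control the unbounded logarithm in the MI. The bias of nearest-neighbor entropy estimates has been bounded under smoothness and a polynomial $\psi$-type mixing rate [9]. We know of no published MI estimate proved strongly consistent for all absolutely regular processes.

This work obtains such estimates by changing only the final averaging step of [2]. The main result (Theorem 1) holds under the conditions of Lugosi and Nobel, for every stationary absolutely regular process. It needs no mixing rate, density, product structure, condition on projections or minimum cell mass. The same tools extend the theorem of [2] for the unmodified estimate, under a logarithmic mixing condition (Theorem 2). We then treat the two partition schemes of [2], and show that for them the unmodified estimate cannot dispense with that condition (Theorems 3 and 4). The last section establishes two limits of the main result.

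Several ingredients are borrowed. The median of means goes back to [10], and has been used for Wasserstein distances [11] and mixing sequences [12]. The coupling is Berbee's [13]. Using the ergodic theorem in place of a mixing rate follows an idea of Marton and Shields [14].

## II. PRELIMINARIES

### A. Data-Dependent Partitions and Their Complexity

A partition scheme is a sequence of rules $\pi_n$, each mapping a sample $z_1^n$ to a finite Borel partition of $\mathbb R^d$. We assume the cells can be numbered so that the number of the cell containing $z$ is a Borel function of $(z_1^n,z)$. The events below are then universally measurable. We write $\pi_n[z]$ for the cell of $\pi_n(Z_1^n)$ containing $z$.

Let $\mathcal A_n$ be the range of the rule $\pi_n$. Let $\mathcal U_n$ consist of all sets that are unions of cells of one partition in $\mathcal A_n$. We measure complexity by
$$V_n=\max\{1,\text{ Vapnik–Chervonenkis (VC) dimension of }\mathcal U_n\}.$$
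The indicators of [2], [6] are the maximal cell count $\mathcal M(\mathcal A_n)$ and the growth function $\Delta_n^*(\mathcal A_n)$, the largest number of partitions that $\mathcal A_n$ induces on $n$ points. On $n$ or fewer points, $\mathcal U_n$ has at most $2^{\mathcal M(\mathcal A_n)}\Delta_n^*(\mathcal A_n)$ traces. Hence
$$V_n\le \mathcal M(\mathcal A_n)+\log_2\Delta_n^*(\mathcal A_n)\tag{1}$$
whenever the right side is less than $n$.

### B. Standard Inequalities

Let $\mathcal U$ have VC dimension at most $V\ge1$. We use two facts from [15, Chs. 2–4]. By Sauer's lemma, $\mathcal U$ has at most $(eL/v)^v$ traces on $L$ points if $V\le v\le L$. Also, if $W_1,\dots,W_N$ are i.i.d. with law $\nu$ and $N\le n$, then for a universal constant $C$,
$$\mathbb P\Big(\sup_{U\in\mathcal U}\Big|\sum_{i\le N}\big(1_U(W_i)-\nu(U)\big)\Big|>C\sqrt{Vn}+\delta n\Big)\le e^{-2\delta^2n}.\tag{2}$$

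For bounded measurable $\psi$, put
$$\Lambda(\psi)=1+\int\psi\,dP-\int e^\psi\,dQ .$$
The variational formula for the divergence states that $I=\sup_\psi\Lambda(\psi)$; see [16]. By approximation in $L_1(P+Q)$, bounded Lipschitz functions suffice.

### C. Absolute Regularity and Coupling

Let $(Z_i)_{i\in\mathbb Z}$, with $Z_i=(X_i,Y_i)$, be stationary with marginal $P$, and let $\mathcal F_i=\sigma(Z_r:r\le i)$. Let $\rho_i(g)\in[0,1]$ be the total variation distance between the conditional law of $(Z_r)_{r\ge i+g}$ given $\mathcal F_i$ and its unconditional law. The mixing coefficients are $\beta(g)=\mathbb E\rho_0(g)$, $g\ge1$.

The process is *absolutely regular* if $\beta(g)\to0$. Every power of its shift is then ergodic. For a block length $B$, write $J_t=\{(t-1)B+1,\dots,tB\}$.

**LEMMA 1** (Berbee's coupling [13]): Let $(Z_i)$ be absolutely regular, and let $(\omega_t)$ be i.i.d. uniform variables independent of it. Put $\mathcal G_t=\sigma(\mathcal F_{tB},\,\omega_r:r\le t)$. There is a sequence $(W_i)$ with the following properties.

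1. The block $W_{J_t}$ is $\mathcal G_t$-measurable, is independent of $\mathcal G_{t-2}$, and has the law of $Z_{J_t}$.
2. With $\xi_t=1\{W_{J_t}\ne Z_{J_t}\}$, the variable $\mathbb E[\xi_t\mid\mathcal G_{t-2}]$ equals the total variation distance between the law $\mu$ of $Z_{J_t}$ given $\mathcal F_{(t-2)B}$ and its unconditional law $\nu$.
3. The sequence $(\xi_t)$ is stationary and ergodic, with mean at most $\beta(B)$.

*Proof:* Using $\omega_t$, keep $Z_{J_t}$ with probability $\frac{d(\mu\wedge\nu)}{d\mu}(Z_{J_t})$. Otherwise draw from the normalization of $\nu-\mu\wedge\nu$. Use the same measurable recipe for every $t$. ∎

In particular, blocks of $W$ with pairwise nonconsecutive indices are independent. An index $i$ is called *matched* if $W_i=Z_i$.

## III. HISTOGRAM-BASED CONSTRUCTION

Let $P_n$ be the empirical distribution of $Z_1^n$, and for any Borel set $A$ let
$$Q_n(A)=n^{-2}\,\#\{(i,i')\in\{1,\dots,n\}^2:(X_i,Y_{i'})\in A\}.$$
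Define the empirical log-likelihood ratio
$$\phi_n(z)=\log\frac{P_n(\pi_n[z])}{Q_n(\pi_n[z])},$$
with value $-\infty$ on cells containing no sample point. Since $Q_n\ge P_n/n$, we have $\phi_n\le\log n$. The usual estimate is
$$\hat I_n=\sum_{A\in\pi_n(Z_1^n)}P_n(A)\log\frac{P_n(A)}{Q_n(A)}=\frac1n\sum_{i\le n}\phi_n(Z_i).\tag{3}$$
For product cells, this is exactly the estimate of [2]. Given a block length $B=B_n$, the proposed estimate is
$$\tilde I_n=\operatorname{median}\Big\{\frac1{B_n}\sum_{i\in J_t}\phi_n(Z_i):\ 1\le t\le\lfloor n/B_n\rfloor\Big\},\tag{4}$$
where any median may be taken. The partition and $\phi_n$ are computed once, from the whole sample.

Finally, let
$$D_n=\sum_{A\in\pi_n(Z_1^n)}P(A)\log\frac{P(A)}{Q(A)}\le I$$
be the divergence restricted to the partition. When $I<\infty$ we write $f=dP/dQ$, and then $\int(\log f)^+dP<\infty$.

## IV. MAIN CONSISTENCY RESULT

**THEOREM 1:** Let $(Z_i)$ be stationary and absolutely regular, with an arbitrary marginal $P$. Assume that

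**a.1:** $V_n=o(n)$;

**a.2:** $B_n\to\infty$ and $B_n^2(V_n+\log n)=o(n)$.

If $I<\infty$, then $\tilde I_n-D_n\to0$ almost surely (a.s.). In that case $\tilde I_n$ is strongly consistent if and only if $D_n\to I$ a.s.

Assume in addition that

**a.3:** for every $\gamma>0$, $P\{z:\operatorname{diam}\pi_n[z]>\gamma\}\to0$ a.s.

Then $\tilde I_n\to I$ a.s., whether $I$ is finite or infinite.

By (1), the combinatorial conditions of Lugosi and Nobel imply a.1. Under a.1, the choice $B_n=\lceil(n/(V_n+\log n))^{1/3}\rceil$ satisfies a.2 and does not depend on the process.

The proof occupies Subsections A–D, where absolute regularity and a.1 are in force.

### A. Decoupling Without a Rate

**PROPOSITION 1:** Suppose $B_n\to\infty$ and $B_n\le\sqrt n$ for large $n$. In the coupling with block length $B_n$,
$$\sum_{t=1}^{\lceil n/B_n\rceil}\xi_t=o(n/B_n)\quad\text{a.s.}$$

*Proof:* Fix $g$. Write $B=B_n$ and $K=\lceil n/B\rceil$, with $n$ so large that $B\ge2g$. Let $\bar\rho_t$ be the average of $\rho_i(g)$ over the window $(t-2)B\le i\le(t-1)B-g$. These windows are disjoint and have at least $B/2$ elements.

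For $i$ in the window, $J_t\subset[i+g,\infty)$. Thus, for every event $E$ determined by $Z_{J_t}$,
$$\big|\mathbb P(E\mid\mathcal F_{(t-2)B})-\mathbb P(E)\big|\le\mathbb E[\rho_i(g)\mid\mathcal F_{(t-2)B}].$$
Take the supremum over a countable generating algebra and average over $i$. This gives $\mathbb E[\xi_t-\bar\rho_t\mid\mathcal G_{t-2}]\le0$.

The variable $\xi_t-\bar\rho_t$ is $\mathcal G_t$-measurable and lies in $[-1,1]$. Azuma's inequality, applied separately to odd and even $t$, yields
$$\mathbb P\Big(\sum_{t=1}^K(\xi_t-\bar\rho_t)>2\delta K\Big)\le2e^{-\delta^2K/2}.$$
This is summable in $n$ because $K\ge\sqrt n$. Moreover, the ergodic theorem for the fixed sequence $(\rho_i(g))_i$ gives
$$\sum_{t=1}^K\bar\rho_t\le\frac2B\sum_{i=-B}^n\rho_i(g)=(2\beta(g)+o(1))\frac nB\quad\text{a.s.}$$
Hence $\limsup_nK^{-1}\sum_{t=1}^K\xi_t\le2\beta(g)$ a.s. Let $g\to\infty$. ∎

**PROPOSITION 2:** Let $\mathcal J_n$ be a nonrandom family of $e^{o(n)}$ subsets of $\{1,\dots,n\}$. Almost surely,
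$$\max_{J\in\mathcal J_n}\sup_{U\in\mathcal U_n}\frac1n\Big|\sum_{i\in J}\big(1_U(Z_i)-P(U)\big)\Big|\to0,\qquad \sup_{U\in\mathcal U_n}|Q_n(U)-Q(U)|\to0 .$$

*Proof:* Use Lemma 1 with a fixed $B$. Variables $W_i$ whose indices are pairwise at least $2B$ apart are i.i.d. with law $P$. We first prove both statements for $W$.

For the first, split each $J$ into residue classes modulo $2B$. Then apply (2), the union bound and the Borel–Cantelli lemma.

For the second, discard the at most $4Bn$ pairs $(i,i')$ with $|i-i'|<2B$, and sort the rest by the value of $i'-i$. Two pairs with the same difference *conflict* if an index of one is less than $2B$ from an index of the other. Each pair conflicts with fewer than $12B$ others. Greedy coloring therefore splits all the pairs into at most $24Bn$ conflict-free classes, each of size at most $n$. Within a class, joining the $X$-part of $W_i$ to the $Y$-part of $W_{i'}$ gives an i.i.d. sample from $Q$. By (2) and Borel–Cantelli, the unnormalized deviations of the classes are a.s. uniformly $o(n)$. Their sum is $o(n^2)$.

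Replacing $W$ by $Z$ changes each quantity by at most twice the fraction of unmatched indices. The upper limit of that fraction is at most $\beta(B)$ a.s. Let $B\to\infty$. ∎

### B. The Clipped Estimate

For an integer $u\ge1$, let $\phi_n^u=\max\{-u,\min\{\phi_n,u\}\}$ and $H_n^u=\int\phi_n^u\,dP_n$. The inequality $a(\log(c/a))^+\le c$, applied in each cell, gives
$$\int(-\phi_n)^+dP_n\le1,\qquad\int(\phi_n^u-\phi_n)^+dP_n\le e^{-u}.\tag{5}$$

**PROPOSITION 3:** The following hold almost surely.

(i) If $I<\infty$, then $\lim_{u\to\infty}\limsup_n|H_n^u-D_n|=0$.

(ii) Under a.3, $D_n\to I$ and $\liminf_{u\to\infty}\liminf_nH_n^u\ge I$.

*Proof:* Call $\psi$ *admissible* if it is constant on the cells of $\pi_n(Z_1^n)$ and $|\psi|\le u$. Let $D_n^u$ be the maximum of $\Lambda$ over admissible functions, so that $0\le D_n^u\le D_n$. Define $\Lambda_n$ like $\Lambda$, with $P_n,Q_n$ in place of $P,Q$.

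If $\chi$ is constant on cells and $\sigma$ is a signed measure, integration over level sets gives
$$\Big|\int\chi\,d\sigma\Big|\le2\|\chi\|_\infty\sup_{U\in\mathcal U_n}|\sigma(U)|.\tag{6}$$
By Proposition 2, $\Lambda_n-\Lambda\to0$ uniformly over admissible functions. Maximizing cell by cell shows that $\phi_n^u$ maximizes $\Lambda_n$ among them. Hence $\Lambda_n(\phi_n^u)=D_n^u+o(1)$. Next,
$$H_n^u-\Lambda_n(\phi_n^u)=\int e^{\phi_n^u}dQ_n-1\in\big[-P_n\{\phi_n>u\},\,e^{-u}\big],$$
and (5) gives $P_n\{\phi_n>u\}\le(H_n^u+1)/u$. Therefore
$$\frac{uD_n^u-1}{u+1}-o(1)\le H_n^u\le D_n^u+e^{-u}+o(1).\tag{7}$$

For (i), evaluate $\Lambda$ at the clipped version of $\log(P(\pi_n[z])/Q(\pi_n[z]))$, taken as $-u$ on $P$-null cells. Jensen's inequality for the convex function $x(\log x-u)^+$ gives
$$D_n-D_n^u\le e^{-u}+\int(\log f-u)^+dP .$$
The right side does not depend on $n$ and tends to zero. With (7) and $D_n^u\le I$, this proves (i).

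For (ii), let $\psi$ be bounded with Lipschitz constant $\kappa$, and let $u\ge\|\psi\|_\infty$. Replacing $\psi$ by its infimum on each cell shows that
$$D_n^u\ge\Lambda(\psi)-\kappa\gamma-2\|\psi\|_\infty P\{z:\operatorname{diam}\pi_n[z]>\gamma\}.$$
Thus $\liminf_nD_n^u\ge\Lambda(\psi)$. Now (ii) follows from (7), the bounds $D_n^u\le D_n\le I$ and the variational formula. ∎

### C. Large Values of the Log-Likelihood Ratio

**LEMMA 2:** Suppose $I<\infty$. Let $\mathcal U$ have VC dimension at most $V\ge1$, and let $m\ge2V$, $0<\theta\le1$ and $\lambda>0$. For points $(x_i,y_i)_{i\le m}$, let $E$ be the event that some $U\in\mathcal U$ contains all of them, while $(x_i,y_{i'})\in U$ for at most $\theta m^2$ pairs $(i,i')$. Then
$$P^m\big(E\cap\{f(x_i,y_i)\le\lambda\text{ for all }i\}\big)\le2\big(7e^2\lambda\sqrt\theta\big)^m .$$

*Proof:* We first show, by the double-sampling argument of [17], that for any probability $\nu$,
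$$\nu^m\big(\text{some }U\in\mathcal U\text{ with }\nu(U)\le\theta\text{ contains all }m\text{ points}\big)\le2(7\sqrt\theta)^m.\tag{8}$$
Extend the sample to $L=\lceil m/\theta\rceil$ i.i.d. points. If such a $U$ exists, Markov's inequality shows that it contains at most $3m$ of the $L$ points with conditional probability at least $1/2$. There are at most $(2eL/m)^{m/2}$ traces on the $L$ points. After a random permutation, a given trace of size at most $3m$ contains the first $m$ points with probability at most $(3m/L)^m$. So the probability in (8) is at most $2(18em/L)^{m/2}\le2(7\sqrt\theta)^m$.

Now draw $(x_i,y_i)_{i\le m}$ from $Q^m$. Draw indices $a_i,b_i$ independently and uniformly from $\{1,\dots,m\}$. Given the sample, the points $(x_{a_i},y_{b_i})$ are i.i.d. from the product $\nu$ of its empirical marginals, so (8) applies to them.

With probability $(m!/m^m)^2\ge e^{-2m}$, both $a$ and $b$ are permutations. Conditionally on this, the new points have law $Q^m$, and the product of their empirical marginals is again $\nu$. Hence $e^{-2m}Q^m(E)\le2(7\sqrt\theta)^m$. Finally, $dP^m/dQ^m\le\lambda^m$ on the event in the statement. ∎

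Put $s_n=2V_n+8+\lceil\log n\rceil$.

**PROPOSITION 4:** Suppose $I<\infty$, and use the coupling with block lengths satisfying $B_n\le\sqrt n$ for large $n$. Let $N_n(u)$ be the number of matched $i\le n$ with $\phi_n(Z_i)>u$ and $\log f(Z_i)\le u/16$. Almost surely, for all large $n$ and all integers $u\ge256$,
$$N_n(u)\le4B_ns_n+8ne^{-u/16}.\tag{9}$$
Consequently, there are constants $\epsilon(u)\to0$ such that, a.s., for each integer $u\ge256$ and any positive sequence $L_n$,
$$\frac1n\sum_{\substack{i\le n\text{ matched}\\u<\phi_n(Z_i)\le L_n}}\phi_n(Z_i)\le\frac{16B_ns_nL_n}{n}+\epsilon(u)+o(1).\tag{10}$$

*Proof:* Since $\phi_n\le\log n$, only $u\le\log n$ matters in (9). Put
$$B=B_n,\qquad K=\lceil n/B\rceil\ge e^{u/2},\qquad m=\max\{s_n,\lceil Ke^{-u/16}\rceil\}.$$
Call $(i,i')$ a *$U$-pair* if the $X$-part of $W_i$ and the $Y$-part of $W_{i'}$ form a point of $U$.

Fix a parity. Let $F$ be the event that there are $U\in\mathcal U_n$ and a set $S$ of indices, taken from the blocks of that parity among $J_1,\dots,J_K$, such that:

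- $|S|\ge2mB$;
- $W_i\in U$ and $f(W_i)\le e^{u/16}$ for all $i\in S$;
- $S\times S$ contains at most $n^2e^{-u}$ $U$-pairs.

Independently of everything else, select one uniform index from each of these blocks. The selected $W_i$ form an i.i.d. sample from $P$ of size at most $K$.

Fix an outcome in $F$, with witnesses $U$ and $S$. The number of selected indices in $S$ is a sum of independent indicators, with mean at least $2m\ge16$. By Chebyshev's inequality, it is at least $m$ with probability at least $3/4$. The number of selected $U$-pairs in $S\times S$ with $i\ne i'$ has mean at most $n^2e^{-u}/B^2\le K^2e^{-u}$. By Markov's inequality, it is at most $4K^2e^{-u}$ with probability at least $3/4$.

So, with probability at least $1/2$, some $m$ selected points lie in $U$, satisfy $f\le e^{u/16}$, and have at most
$$m+4K^2e^{-u}\le5e^{-7u/16}m^2$$
$U$-pairs. Apply Lemma 2 to each of the at most $(eK/m)^m\le e^{m(1+u/16)}$ choices of $m$ selected points. Since $7\sqrt5e^3<e^6\le e^{u/32}$, we obtain
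$$\mathbb P(F)\le4\big(7\sqrt5\,e^3e^{-3u/32}\big)^m\le4e^{-s_nu/16}.$$
This is summable over $n$, integers $u\ge256$ and both parities. Almost surely, none of these events occurs for large $n$.

The set $U=\{\phi_n>u\}$ belongs to $\mathcal U_n$ and has $Q_n(U)\le e^{-u}$. Hence each parity contributes fewer than $2mB$ indices to $N_n(u)$. Since $m\le s_n+Ke^{-u/16}$ and $KB\le2n$, this proves (9).

For (10), put $u_j=2^ju$ for $j\ge0$. A matched index with $u_j<\phi_n(Z_i)\le2u_j$ is either counted by $N_n(u_j)$, or satisfies both $\log f(Z_i)>u/16$ and $\phi_n(Z_i)\le32\log f(Z_i)$. Also $\sum_{j:u_j<L_n}2u_j\le4L_n$. Thus (9) and the ergodic theorem give (10), with
$$\epsilon(u)=16\sum_{j\ge0}u_je^{-u_j/16}+32\int_{\{\log f>u/16\}}\log f\,dP .\qquad∎$$

### D. Proof of Theorem 1

There are at most $2^{n/B_n}=e^{o(n)}$ unions of the blocks in (4). By Proposition 2 and (6), a.s. and uniformly over such unions $J$ with $|J|\ge n/3$,
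$$\frac1{|J|}\sum_{i\in J}\phi_n^u(Z_i)=\int\phi_n^u\,dP+o(1)=H_n^u+o(1).\tag{11}$$

Let $J^-$ be the union of the blocks whose mean is at most $\tilde I_n$. For large $n$, $|J^-|\ge n/3$. Averaging over $J^-$ and using (5) and (11), we get
$$\tilde I_n\ge H_n^u-3e^{-u}-o(1).\tag{12}$$
If $I=\infty$ and a.3 holds, Proposition 3(ii) now gives $\tilde I_n\to\infty$.

Suppose $I<\infty$. Call a block *exceptional* if it contains an unmatched index or an index with $\phi_n(Z_i)>16B_n$. The number of exceptional blocks is at most
$$\sum_{t=1}^{\lceil n/B_n\rceil}\xi_t+N_n(16B_n)+\#\{i\le n:\log f(Z_i)>B_n\}.$$
Each term is a.s. $o(n/B_n)$. For the first, this is Proposition 1. For the second, it follows from (9) and a.2. For every fixed $a>0$, the third is eventually at most $B_n^{-1}\sum_{i\le n}\log f(Z_i)1\{\log f(Z_i)>a\}$. Apply the ergodic theorem and let $a\to\infty$.

Let $J^+$ be the union of the nonexceptional blocks whose mean is at least $\tilde I_n$. Then $|J^+|\ge n/3$ for large $n$. Every $i\in J^+$ is matched and satisfies
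$$\phi_n(Z_i)\le\phi_n^u(Z_i)+\phi_n(Z_i)1\{u<\phi_n(Z_i)\le16B_n\}.$$
Average over $J^+$, and apply (11) and (10) with $L_n=16B_n$. Since $B_n^2s_n=o(n)$,
$$\tilde I_n\le H_n^u+3\epsilon(u)+o(1).\tag{13}$$
Let $n\to\infty$ and then $u\to\infty$ in (12) and (13). Proposition 3(i) gives $\tilde I_n-D_n\to0$. Under a.3, Proposition 3(ii) gives $D_n\to I$. ∎

**REMARK 1:** Divide $[-m,m)^d$ into cubes of side $1/m$, with $m=\lfloor n^{1/(4d)}\rfloor$, and add the complement as one cell. This scheme satisfies a.1, and it satisfies a.3 for every $P$. So a single estimate is strongly consistent for all stationary absolutely regular processes in $\mathbb R^d$.

**REMARK 2:** Theorem 1 remains true if, for each $n$, an adversary alters $o(n/B_n)$ of the observations. Here $D_n$ and a.3 refer to the partition built from the altered sample. Indeed, the quantities in Proposition 2 change by $o(1)$. Proposition 4 holds when altered indices are declared unmatched, and these indices create only $o(n/B_n)$ further exceptional blocks.

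### E. The Unmodified Estimate

**THEOREM 2:** Let $(Z_i)$ be stationary with $\sum_g\beta(g)/g<\infty$. If $V_n=O(n^\tau)$ for some $\tau\in(0,1)$ and a.3 holds, then $\hat I_n\to I$ a.s.

*Proof:* By (5), $\hat I_n\ge H_n^u-e^{-u}$. Proposition 3(ii) then gives $\liminf\hat I_n\ge I$, so we may assume $I<\infty$.

Fix $0<a<\min\{1-\tau,1/2\}$ and put $n_j=2^{2^j}$. For $n_j\le n<n_{j+1}$, use the coupling with $B_n=\lceil n_j^a\rceil$. Monotonicity of $\beta$ gives $\sum_j2^j\beta(\lceil n_j^a\rceil)<\infty$. For the $j$th coupling, the maximal ergodic inequality gives
$$\mathbb P\Big(\sup_K\frac1K\sum_{t=1}^K\xi_t>\delta2^{-j}\Big)\le\frac{2^j\beta(\lceil n_j^a\rceil)}\delta .$$
By Borel–Cantelli, the number of unmatched indices is a.s. $o(n/\log n)$. Since $\phi_n\le\log n$, their positive contribution to (3) is $o(1)$. Now (10) with $L_n=\log n$ gives $\hat I_n\le H_n^u+\epsilon(u)+o(1)$, and Proposition 3 concludes the proof. ∎

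By (1), the i.i.d. case of Theorem 2 contains [2, Theorem 2]. The series $\sum\beta(g)/g$ also appears in Berbee's strong law for bounded sequences [18].

## V. APPLICATIONS

### A. Statistically Equivalent Blocks and Median Trees

Both schemes considered in [2] are $T$-ary trees of some depth $h$. Each node is cut by thresholds on one coordinate into $T$ boxes with nearly equal sample counts. Successive levels use the coordinates $1,\dots,d$ cyclically. For a target cell size $k_n$:

- Gessaman's statistically equivalent blocks have $h=d$ and $T=\lfloor(n/k_n)^{1/d}\rfloor$;
- the median tree has $T=2$ and $h=\lfloor\log_2(n/k_n)\rfloor$.

A process has *no ties* if a.s. no two observations agree in any coordinate. For such data we allow any rounding convention under which each node at depth $r$ holds between $n/(2T^r)$ and $2n/T^r$ points. Splitting as evenly as possible is one such convention. On samples with ties, the thresholds may be arbitrary.

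**THEOREM 3:** Let $k_n\to\infty$, $k_n=o(n)$, $B_n\to\infty$ and $B_n^2=o(\min\{k_n,n/\log n\})$. For either scheme, $\tilde I_n\to I$ a.s. for every stationary absolutely regular process with no ties.

*Proof:* Let $M=T^h\le n/k_n$. For any $N$ fixed points, the vector of leaf counts determines the assignment of points to leaves, by recursion from the root. So $\mathcal U_n$ has at most $2^M\binom{N+M}M$ traces. For $N=6M$ this is at most $(14e)^M<2^N$. Hence $V_n\le6n/k_n$, which gives a.1 and a.2.

For a.3, measure the sides of a box after an increasing homeomorphism $\mathbb R\to(0,1)$. A level that cuts a given coordinate preserves the sum of the side lengths in that coordinate. Any other level multiplies this sum by $T$. Each coordinate is cut at least $\lfloor h/d\rfloor$ times, and each leaf has $P_n$-mass at most $2T^{-h}$. So the $P_n$-average of each side length is at most $2T^{-\lfloor h/d\rfloor}\to0$.

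A box that meets $[-R,R]^d$ and has sufficiently short sides in this sense has diameter at most $\gamma$. Markov's inequality and the ergodic theorem therefore give
$$\limsup_nP_n\{z:\operatorname{diam}\pi_n[z]>\gamma\}\le1-P([-R,R]^d).$$
Let $R\to\infty$, and replace $P_n$ by $P$ using Proposition 2. ∎

The corresponding results of [2] cover i.i.d. data and $k_n$ of order $n^a$ with $2/3<a<1$.

### B. Failure of the Sample Mean

For $k_n$ of order $n^a$ with $0<a<1$, Theorem 2 applies to both schemes on data with no ties. Its mixing condition cannot be weakened, so Theorem 3 is false for $\hat I_n$.

**THEOREM 4:** Consider either scheme with $k_n\to\infty$ and $k_n=O(n^a)$ for some $a<1$. Let $b(g)\ge0$ be nonincreasing with $\sum_gb(g)/g=\infty$. There is a stationary absolutely regular process with no ties, with $\beta\le b$ and with $P$ uniform on $[0,1)^d$, such that $\limsup_n\hat I_n>0=I$ a.s.

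*Proof:* For $j\ge1$, put
$$n_j=2^{2^j},\quad N_j=(2^j+1)n_j,\quad b_j=\min\{b(n_j),2^{-j}\},\quad w_j=\tfrac12(b_j-b_{j+1}).$$
The hypothesis gives $\sum2^jb(n_j)=\infty$, and hence $\sum2^jb_j=\infty$. Since $b_j=2\sum_{r\ge j}w_r$, also $\sum2^jw_j=\infty$.

*The process.* Independently for each $j\ge1$ and $t\in\mathbb Z$, a *burst* $(j,t)$ of level $j$ is present with probability $w_j/n_j$. It covers the times $t,\dots,t+n_j-1$ and carries an independent uniform point $C_{j,t}\in[0,1)^d$. Each time is a.s. covered by finitely many present bursts.

If none covers $i$, let $Z_i$ be a fresh uniform point. Otherwise take the earliest covering burst $(j,t)$ of the highest level, and set
$$Z_i=C_{j,t}+N_j^{-2}\zeta_i(1,\dots,1)\pmod 1,$$
with independent uniform $\zeta_i\in[0,1]$. The process is stationary, has a uniform marginal, and has no ties.

The past up to time $0$ and the future from time $g$ share only the variables of potential bursts covering both times. Resample these variables in the definition of the future. This gives a copy of the future that is independent of the past, and it differs from the true future only if such a burst is present in one of the two versions. Hence $\beta(g)\le2\sum_{j:n_j>g}w_j\le b(g)$, and the middle expression tends to zero.

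*Isolated chains.* A set of sample points is an *isolated chain* if its points can be ordered to increase in all coordinates, and no other sample point has any coordinate within the chain's range for that coordinate.

Fix $j_0$. Since $\sum2^jw_j=\infty$, there is a.s. a lexicographically first present burst $(j,t)$ with $j\ge j_0$ and $1\le t\le2^jn_j$. Given its identity, another burst of level at least $j$ overlaps it with probability at most $2\sum_{r\ge j}w_r\le2^{-j}$. Without such an overlap, its $n_j$ points form an isolated chain in $Z_1^{N_j}$, except with probability at most $d(N_j+1)N_j^{-2}$ over $C_{j,t}$.

Letting $j_0\to\infty$, we find that a.s., for infinitely many $n$, the sample contains an isolated chain of $L\ge n/(3\log n)$ points. Fix such a large $n$.

*Their effect on the estimate.* Suppose a box contains a point of the chain but no corner of the chain's bounding box. Then one of its sides lies within the chain's range, so all its sample points belong to the chain. Call such a node *pure*. Its points again form an isolated chain. At each depth, all but at most $2^d$ of the nodes meeting the chain are pure.

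For Gessaman's scheme, nodes at depth $d-1$ hold at most $2n/T=o(L)$ points. So the pure ones hold $L-o(L)$ points. Let $A$ be a leaf of a pure node, other than its first and last. Any sample point whose last coordinate falls in the last side of $A$ belongs to $A$. The first side of $A$ has empirical marginal mass at most $2/T$. Hence $Q_n(A)\le2P_n(A)/T$, and $\phi_n\ge\log(T/2)$ on $A$. These leaves hold at least a fraction $1-8/T$ of the node's points.

For the median tree, each node at depth $h-2d$ holds $m\le4^{d+1}k_n=o(L)$ points. From a pure one, descend $d$ times to the upper child and then $d$ times to the lower child. The resulting leaf $A$ lies in the bounding box of the node's points, so $Q_n(A)\le(m/n)^2$. It holds at least $k_n/2$ points, and hence $\phi_n\ge\log(n/k_n)-O(1)$ on $A$.

In both cases, for a constant $c>0$, at least $cL$ points lie in cells where $\phi_n\ge c\log n$. Now write
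$$\hat I_n=\sum_A\Big[P_n(A)\log\frac{P_n(A)}{Q_n(A)}-P_n(A)+Q_n(A)\Big].$$
Every term is nonnegative, so $\hat I_n\ge(cL/n)(c\log n-1)\ge c^2/3-o(1)$. ∎

## VI. LIMITS OF THE MAIN RESULT

Condition a.1 cannot be relaxed to a small linear bound.

**PROPOSITION 5:** For every $c>0$ there are an i.i.d. process and a scheme, satisfying a.3 and $V_n\le cn+1$, for which $\tilde I_n$ is inconsistent for every choice of $B_n\to\infty$ with $B_n\le n$.

*Proof:* Let $P$ be uniform on $[0,1)^d$, so that $I=0$. Divide this cube into $M=\lfloor(cn)^{1/d}\rfloor^d$ equal cubes, and add its complement as one cell. The expected marginal counts grow polynomially. Chernoff's bound therefore gives $MQ_n(A)\to1$ a.s., uniformly over the cubes. Thus $\phi_n(Z_i)=\log(c\nu_i)+o(1)$ uniformly in $i$, where $\nu_i$ counts the points in the cell of $Z_i$.

The pair $(\nu_1,\nu_2)$ has bounded moments of all orders. It converges in law to two independent copies of $1+N$, where $N$ is Poisson with mean $1/c$. By exchangeability, the block means of $\log(c\nu_i)$ are identically distributed and converge in $L_2$ to
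$$\mathbb E\log(c(1+N))=\mathbb E[cN\log(cN)].$$
This is positive by Jensen's inequality. By Markov's inequality, the median converges in probability to the same limit. ∎

Absolute regularity cannot be relaxed to ergodicity, whatever estimate is used. Adams and Nobel [19] proved the analogous fact for density estimation.

**PROPOSITION 6:** No sequence of estimates $G_n(Z_1^n)$ converges in probability to $I$ for every stationary ergodic process with a bounded marginal density on $[0,1)^d$.

*Proof:* Suppose $(G_n)$ does. Take the following independent ingredients:

- i.i.d. labels, equal to $j\ge1$ with probability $\delta_j$ and to $0$ otherwise;
- i.i.d. uniform variables $R_i\in[0,1)^d$ and $\zeta_i\in[0,1]$;
- for each $j\ge1$, a stationary chain $(C_i^j)_i$ on $[0,1)$, which at each step is redrawn uniformly with probability $p_j>0$ and otherwise stays put.

For label $0$, let $Z_i=R_i$. For label $j$, obtain $Z_i$ from $R_i$ by replacing its last coordinate with $R_i(1)+C_i^j+\epsilon_j\zeta_i$ modulo $1$. This process is a factor of an i.i.d. process, so it is ergodic. Its marginal is uniform, so $I=0$.

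We choose the parameters inductively, together with sample sizes $m_j$, starting from $m_0=1$. Put $\delta_j=2^{-j-3}/m_{j-1}$, and choose $\epsilon_j$ with $\delta_j\log(1/\epsilon_j)\ge3$. Let $Z^{j,c}$ be the process obtained by treating labels above $j$ as $0$ and freezing $C^j$ at $c$. Its law does not depend on $p_j$ or on later parameters.

The process $Z^{j,c}$ is stationary and ergodic, with a bounded marginal density and with $X$ and $Y$ uniform. Its marginal gives mass at least $\delta_j$ to a band of volume $\epsilon_j$. Its MI is therefore at least $\delta_j\log(1/\epsilon_j)-\log2>2$. By dominated convergence, there is $m_j>m_{j-1}$ with
$$\int_0^1\mathbb P\big(G_{m_j}(Z^{j,c})>1\big)\,dc\ge3/4 .$$
Set $p_j=1/(8m_j)$.

On the times $1,\dots,m_j$, the process $Z$ agrees with $Z^{j,C_1^j}$ except with probability at most $m_jp_j+m_j\sum_{r>j}\delta_r\le1/4$. Hence $\mathbb P(G_{m_j}(Z)>1)\ge1/2$ for all $j$, although $I=0$. This is a contradiction. ∎
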